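# Sharp generic exponents in the minimax limit of CVaR for subanalytic or smooth data

Claude

*Autonomous unpublished manuscript*

**Abstract** As the confidence level $\beta$ tends to one, the conditional value at risk (CVaR) of a loss tends to its worst-case value. Anderson, Xu and Zhang showed that, under a consistent tail condition with exponent $\tau$, the error is $O((1-\beta)^{1/\tau})$ uniformly in the decision. Under quadratic growth they deduced that minimizers converge at the square root of this rate. We show that the square root can generically be removed, for continuous losses on compact sets. If the data are globally subanalytic, the tail condition holds automatically. The gradients then converge as fast as the values at almost every interior point, and so do the minimizers for every linear tilt of the objective outside a closed null set. If the sets are semialgebraic, the loss and density are $C^\infty$ on them, and the tail condition holds, then every exponent below $1/\tau$ is attained at almost every interior point and almost every tilt. These results need no growth, convexity or nondegeneracy condition. We also treat CVaR constraints. Examples show that the exponent $1/\tau$ cannot be raised, that exceptional tilts exist, and that continuity of the density is not enough.

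**Mathematics Subject Classification** 90C15 · 90C31 · 90C47 · 14P15

## 1 Introduction

Conditional value at risk [2] lets a decision maker move between average and worst-case behavior through one parameter, the confidence level $\beta$. Tail averages become harder to estimate as $\beta$ grows. It is therefore useful to know how high $\beta$ must be before the CVaR decision is close to the robust one.

Let $g(x,y)$ be a loss function and $\xi$ a random vector with support $Y$. Write
$$g_\beta(x)=\mathrm{CVaR}_\beta(g(x,\xi)),\qquad \bar g(x)=\max_{y\in Y}g(x,y),\qquad \Delta(\beta)=\max_{x\in X}\,[\bar g(x)-g_\beta(x)].$$
Our first pair of problems is
$$\mathrm{MnCV}(\beta,v):\ \min_{x\in X}\ g_\beta(x)-v^\top x,\qquad\qquad \mathrm{MnMx}(v):\ \min_{x\in X}\ \bar g(x)-v^\top x .$$
The *tilt* $v$ may be thought of as a vector of known unit revenues. These are the CVaR and minimax problems for the loss $g(x,y)-v^\top x$, and $\Delta(\beta)$ does not depend on $v$.

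Anderson, Xu and Zhang [1, Theorem 1] proved that $\Delta(\beta)=O((1-\beta)^{1/\tau})$ under their consistent tail condition. When the minimax problem has growth of order $p$, their Theorem 2 bounds the error in the solutions by $O((1-\beta)^{1/(p\tau)})$. Related bounds on optimal values are known for sampled constraints [3, 4].

Taking a root of the uniform error is the standard way to pass from objectives to solutions; see [5] and, recently, [6]. Quadratic growth holds for almost every tilt, by Alexandrov's theorem, and much more is known about generic semialgebraic problems [7]. Combining this with [1] gives the generic exponent $1/(2\tau)$. The exponent $1/\tau$ is obtained in [1] when $p=1$, and, for a modified constrained problem, when $\xi$ is scalar and monotonicity and strong convexity conditions hold.

The situation for derivatives is similar. For weakly convex functions, a uniform error gives a square-root bound on the distance between subdifferential graphs [8]. For definable families, Schechtman [9] shows that the gradients have the correct limit at generic points, without giving a rate.

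Our second pair of problems has the risk in the constraint:
$$\mathrm{MnCnCV}(\beta,v,U):\ \min_{x\in X}\{h(x)-v^\top x:\ g_\beta(x)\le U\},$$
and $\mathrm{MnCnMx}(v,U)$, in which $\bar g$ replaces $g_\beta$. Under convexity and a Slater condition, [1, Theorem 4] gives a rate for the optimal values. It gives no rate for the solutions.

This paper makes three contributions.

- We extend the uniform approximation theorem of [1] to first order (Theorem 1). For subanalytic data, the tail condition is automatic and the gradient error is $O(\Delta(\beta))$, both in $L^1$ and almost everywhere. For sufficiently smooth data satisfying the tail condition, it is $O((1-\beta)^{(1-\theta)/\tau})$ almost everywhere, where $\theta>0$ is arbitrary for $C^\infty$ data.
- Under the same assumptions, the solutions converge at these rates for almost every tilt (Theorem 2). This doubles the generic exponent, up to $\theta$ in the smooth case. Examples 1–3 show that the new exponent is best possible, and that neither the exceptional tilts nor some regularity assumption can be avoided.
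- We obtain the same rates for CVaR constraints, for almost every tilt under convexity and a Slater condition. For subanalytic data and a generic bound $U$ these two conditions are unnecessary (Theorem 3).

A tilt in $x$ leaves the inner maximization unchanged. The worst-case scenarios may therefore be degenerate for every $v$, and an argument by the implicit function theorem is not available. We use instead the fact that a small function with few oscillations has a small derivative at most points.

For subanalytic data we rely on the integration theorem of Comte, Lion and Rolin [10] and Cluckers and Miller [11], which Bolte, Le and Pauwels [12] have used in stochastic optimization. For smooth data we follow Yomdin's idea of approximating by semialgebraic functions of controlled complexity [13, 14]. The additional work is to carry such an approximation through an expectation, and to control all confidence levels simultaneously.

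Section 2 treats the CVaR function and Sect. 3 the optimization problems. Section 4 concludes. The theorems are proved in the Appendix.

## 2 Uniform CVaR approximation and first order error bounds

Throughout, $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty compact sets and $g$ is continuous on $X\times Y$. The vector $\xi$ has support $Y$ and a density $\rho$ that vanishes outside $Y$. With $M=\max|g|$, we have [2]
$$g_\beta(x)=\min_{|\eta|\le M}\Big\{\eta+\frac{H(x,\eta)}{1-\beta}\Big\},\qquad H(x,\eta)=\mathbb E[(g(x,\xi)-\eta)_+].\tag{1}$$

The *consistent tail condition* of [1] asks for $K,\tau>0$ and $\beta_0\in(0,1)$ such that
$$\Pr(g(x,\xi)>\alpha)\ge K(\bar g(x)-\alpha)^\tau\quad\text{for all }x\in X,\ \alpha\in(\mathrm{VaR}_{\beta_0}(g(x,\xi)),\bar g(x)).\tag{2}$$
By [1, Theorem 1(iii)] it implies
$$\Delta(\beta)\le K^{-1/\tau}\frac{\tau}{1+\tau}(1-\beta)^{1/\tau}\qquad(\beta_0<\beta<1).\tag{3}$$

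We use *subanalytic* to mean globally subanalytic. This class contains all semialgebraic sets and functions, and all analytic functions restricted to compact boxes. We work with one or the other of two assumptions.

**Assumption A.** $X$, $Y$, $g$ and $\rho$ are subanalytic.

**Assumption B$_k$.** $X$ is semialgebraic; $g=\max_{1\le i\le l}g^i$ with $g^i\in C^k(\mathbb R^{n+m})$; and $\rho=w\rho_0$, where $w\in C^k(\mathbb R^m)$ and $\rho_0$ is a bounded subanalytic function vanishing outside $Y$.

Assumption A covers piecewise polynomial or rational losses with uniform, triangular or truncated normal distributions on a box. In particular it covers the project management model of [1, Sect. 5.1]. In Assumption B$_k$ one may take $\rho_0$ to be the indicator of a semialgebraic set $Y$.

We write $\mathbb D(\mathcal C,\mathcal C')=\sup_{x\in\mathcal C}d(x,\mathcal C')$, and $\partial$ for the Clarke subdifferential. All $O(\cdot)$ bounds in the theorems are as $\beta\to1$, with constants that may depend on the point or tilt considered.

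**Theorem 1** (First order CVaR approximation)

(i) *Under Assumption A, condition (2) holds for some $K$, $\tau$ and $\beta_0$.*

(ii) *Under Assumption A, there is a constant $C$ such that*
$$\int_{\operatorname{int}X}\|\nabla g_\beta(x)-\nabla\bar g(x)\|\,dx\le C\Delta(\beta)\qquad\text{for all }\beta\in(0,1).\tag{4}$$
*Moreover, for each $x\in\operatorname{int}X$ outside a closed null set, the gradients exist for $\beta$ near 1 and $\|\nabla g_\beta(x)-\nabla\bar g(x)\|=O(\Delta(\beta))$.*

(iii) *There is a constant $c_n\ge2$, depending only on $n$, with the following property. Let $\theta\in(0,1)$, and suppose that (2) and Assumption B$_k$ hold with $k\ge c_nm(1+\tau)/\theta$. Then for almost every $x\in\operatorname{int}X$,*
$$\mathbb D\big(\partial g_\beta(x),\{\nabla\bar g(x)\}\big)=O\big((1-\beta)^{(1-\theta)/\tau}\big).$$

For $C^\infty$ data, part (iii) holds for all $\theta$ outside a single null set. The following example shows that the order in part (ii) is exact and that exceptional points occur.

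**Example 1** Let $X=[-\frac12,\frac12]$, $Y=[-1,1]$ and
$$g(x,y)=xy-\tfrac12y^2=\tfrac12x^2-\tfrac12(x-y)^2,$$
and suppose that $\frac14\le\rho\le\frac34$ on $Y$. Then $\bar g(x)=x^2/2$ and (2) holds with $\tau=\frac12$.

Put $\varepsilon=1-\beta\le\frac14$. The tail event is $|\xi-x|\le r$, where $r\in[2\varepsilon/3,2\varepsilon]$ solves $\int_{-r}^r\rho(x+s)\,ds=\varepsilon$. Hence $\Delta(\beta)$ has exact order $\varepsilon^2$. By Danskin's theorem, applied to the dual representation of CVaR, $g_\beta'(x)$ is the conditional mean of $\xi$ on this event. Thus
$$g_\beta'(x)-\bar g'(x)=\frac1\varepsilon\int_{-r}^{r}s\,\rho(x+s)\,ds.\tag{5}$$

Now take $\rho(y)=\frac12+\frac18(y+\operatorname{sign}y)$, which satisfies both A and B$_k$. If $|x|>2\varepsilon$, then $r=\varepsilon/(2\rho(x))$ and (5) equals $\varepsilon^2/(96\rho(x)^3)$. If $x=o(\varepsilon)$, then $r\sim\varepsilon$ and (5) is asymptotic to $\varepsilon/8$.

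## 3 Approximation of the optimization problems

### 3.1 Approximation of MnCV(β, v) to MnMx(v)

Let $X^*(\beta,v)$ and $X^*(v)$ be the solution sets of the two problems. A minimax solution often lies at a kink of $\bar g$ or on the boundary of $X$, where Theorem 1 says nothing. The next result is therefore not a corollary of it. We prove it by applying the same method to the conjugate functions.

**Theorem 2**

(i) *Under Assumption A, the following holds for each $v$ outside a closed null subset of $\mathbb R^n$. The problem $\mathrm{MnMx}(v)$ has a unique solution $x^*(v)$, the problem $\mathrm{MnCV}(\beta,v)$ has a unique solution $x_\beta(v)$ for $\beta$ near 1, and there is a vector $z(v)$ with*
$$x_\beta(v)=x^*(v)+\Delta(\beta)z(v)+o(\Delta(\beta)).\tag{6}$$
*Furthermore, there is a constant $C$ such that, for every $\beta\in(0,1)$ and every cube $Q$ of side $r$,*
$$\int_Q\mathbb D(X^*(\beta,v),X^*(v))\,dv\le Cr^{n-1}\Delta(\beta).\tag{7}$$

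(ii) *Under the assumptions of Theorem 1(iii), for almost every $v$ the set $X^*(v)$ is a singleton and*
$$\mathbb D(X^*(\beta,v),X^*(v))=O\big((1-\beta)^{(1-\theta)/\tau}\big).$$

By (3), part (i) replaces the exponent $1/(p\tau)$ of [1, Theorem 2] with $1/\tau$. Under quadratic growth, the tail probability $1-\beta$ that guarantees accuracy $\delta$ rises from order $\delta^{2\tau}$ to order $\delta^\tau$. Inequality (7) is a non-asymptotic version, averaged over tilts. The next two examples show what cannot be improved.

**Example 2** Return to Example 1 and let $|v|<\frac12$. Then $x^*(v)=v$ and the growth has order exactly $p=2$, so [1] gives an error $O(\varepsilon)$. For small $\varepsilon$ the minimizer $x_\beta$ is interior, and (5) gives
$$x_\beta-v=-\frac1\varepsilon\int_{-r}^rs\,\rho(x_\beta+s)\,ds.\tag{8}$$
For the density chosen there and every $v\ne0$, we obtain $x_\beta-v\sim-\varepsilon^2/(96\rho(v)^3)$. Hence the exponent $1/\tau=2$ is attained on an open set of tilts.

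For $v=0$, suppose that $x_\beta=o(\varepsilon)$ along some sequence. Then the right side of (8) is asymptotic to $-\varepsilon/8$, a contradiction. At this tilt the error has exact order $\varepsilon$, and the bound of [1] is tight.

**Example 3** Keep $X$, $Y$ and $g$, and take the continuous density
$$\rho(y)=\tfrac12+\sum_{i\ge1}8^{-i}\cos(\lambda_iy),\qquad\lambda_i=\pi2^{2^i}.$$
Consider the levels $\varepsilon=1/\lambda_j$. The $i$th term contributes
$$8^{-i}\varepsilon^{-1}\sin(\lambda_ix_\beta)\int_{-r}^rs\sin(\lambda_is)\,ds$$
to the right side of (8). The integral is at most $\lambda_ir^3$ in absolute value when $i<j$, and at most $4r/\lambda_i$ when $i>j$. When $i=j$ it is positive and of order $\varepsilon^2$, because $\lambda_jr\in[\frac23,2]$. Consequently
$$x_\beta-v=\kappa_j8^{-j}\varepsilon\sin(\lambda_jx_\beta)+O(\varepsilon^{3/2}),$$
where $\kappa_j$ lies between two positive constants. In particular $\lambda_j(x_\beta-v)\to0$, so $\sin(\lambda_jx_\beta)=\sin(\lambda_jv)+o(1)$.

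For almost every $v$, the sequence $\sin(\lambda_jv)$ does not tend to zero. Indeed, $\int_E\sin^2(\lambda_jv)\,dv\to|E|/2$ for every bounded measurable set $E$. Since $8^{-j}$ has order $|\log\varepsilon|^{-3}$,
$$\limsup_{\varepsilon\to0}\ \frac{|x_\beta-v|\,|\log\varepsilon|^3}{\varepsilon}>0\qquad\text{for almost every }v\in(-\tfrac12,\tfrac12).$$
Thus under the hypotheses of [1] alone, the exponent $1/(2\tau)$ cannot be improved, even generically.

### 3.2 Approximation of MnCnCV(β, v, U) to MnCnMx(v, U)

Let $h$ be continuous on $X$, and let $\hat X(\beta,v,U)$ and $\hat X(v,U)$ be the solution sets of the constrained problems. Put $E_\beta(v,U)=\mathbb D(\hat X(\beta,v,U),\hat X(v,U))$.

**Theorem 3**

(i) *Suppose that Assumption A holds and $h$ is subanalytic. For each $(v,U)$ with $U>\min_X\bar g$, outside a closed null subset of $\mathbb R^{n+1}$, both $E_\beta(v,U)$ and the difference between the optimal values are $O(\Delta(\beta))$.*

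(ii) *Fix any $U>\min_X\bar g$. Suppose that $X$ is convex, $g(\cdot,y)$ is convex for each $y\in Y$, and $h$ is Lipschitz.*

- *If Assumption A holds and $h$ is subanalytic, then $E_\beta(v,U)=O(\Delta(\beta))$ for all $v$ outside a closed null set.*
- *If the assumptions of Theorem 1(iii) hold and $h\in C^k(\mathbb R^n)$, then $E_\beta(v,U)=O((1-\beta)^{(1-\theta)/\tau})$ for almost every $v$.*

The convexity, Lipschitz and Slater conditions in part (ii) are those of [1, Theorem 4(iii)]. Part (i) needs none of them.

## 4 Conclusion

For subanalytic data and almost every tilt, CVaR decisions approach the robust decision as fast as the uniform error in the CVaR values tends to zero. For $C^\infty$ data satisfying the tail condition, the same is true up to an arbitrarily small loss in the exponent $1/\tau$. The square root in the earlier bound is needed for exceptional tilts and for rough data, as Examples 2 and 3 show.

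Our constants are not explicit, and the theorems do not decide whether a prescribed tilt, such as $v=0$, is exceptional. We also do not know whether the loss $\theta$ can be removed for $C^\infty$ data.

## Appendix

Write $\varepsilon=1-\beta$ and $g_1=\bar g$. The letter $C$ denotes constants that may change from line to line. We use the following known results.

**(F1)** Subanalytic functions and the logarithm are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [15], and *definable* refers to this structure. The definable and the subanalytic classes are each closed under first-order constructions, including suprema, limits and derivatives. Each has the following properties [16, 17].

- A function of one variable has a finite partition of its domain into points and intervals on which it is continuous and either constant or strictly monotone. The number of pieces is bounded in a definable family.
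- Every function is $C^1$ on the cells of some cell decomposition.
- A null set has null closure. It meets every line parallel to some direction in at most $J$ points, for some $J$.

**(F2)** If $f$ is positive and subanalytic on $(0,s_0)$, there is $a\geq1$ with $s^a\le f(s)\le s^{-a}$ for all small $s$ [17].

**(F3)** A function is *constructible* if it is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. If $f(z,y)$ is constructible and integrable in $y$ for every $z$, then $\int f(z,y)\,dy$ is constructible [11, Theorem 1.3].

**(F4)** Every subanalytic function on $\mathbb R^d$ is a finite composition of constants, coordinates, sums, products, restricted analytic functions and rational powers [15, 18]; see also [11, Sect. 2]. A restricted analytic function agrees on $[-1,1]^p$ with a function analytic near that cube, and is zero outside it. A power $t^r$ is set to zero for $t\le0$. The sources give this representation piecewise, on sets described by the signs of such compositions. The power $t^0$ glues the pieces together.

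**(F5)** A *sign class* of a family of polynomials is a maximal set on which each has constant sign. A set has *complexity at most* $D\ge2$ if it is a union of sign classes of at most $D$ real polynomials of degree at most $D$. There are at most $D^c$ such classes, where $c$ depends only on the dimension. A set defined by a fixed first-order formula from sets of complexity at most $D$ has complexity at most $D^c$, where $c$ depends only on the formula [19, Chaps. 11 and 14]. A subset of $\mathbb R$ of complexity at most $D$ has at most $2D^2+1$ components.

**(F6)** A finite convex function on an open convex set is differentiable, and has a second order Taylor expansion, at almost every point (Alexandrov's theorem [20, Theorem 13.51]).

The first lemma handles subanalytic data.

**Lemma 1** *Let $V\subset\mathbb R^d$ be open and definable, and let $(\varepsilon,v)\mapsto\psi_\varepsilon(v)$ be definable on $(0,1)\times V$.*

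(i) *There is $C$ such that, for every $\varepsilon$ and every cube $Q$ of side $r$,*
$$\int_{V\cap Q}\|\nabla\psi_\varepsilon\|\le Cr^{d-1}\sup_{V\cap Q}|\psi_\varepsilon|.$$

(ii) *Suppose that $\limsup_{\varepsilon\to0}\sup_Q|\psi_\varepsilon|<\infty$ for every compact cube $Q\subset V$. Then, for each $v\in V$ outside a closed null set, $\nabla\psi_\varepsilon(v)$ exists for small $\varepsilon$ and has a finite limit as $\varepsilon\to0$.*

*Proof* Part (i). By (F1), there is $J$ such that the intersection of $V$ with any line parallel to an axis splits into at most $J$ points and intervals on which $\psi_\varepsilon$ is monotone. On the part of such an interval in $Q$, the absolute derivative integrates to at most $2\sup_{V\cap Q}|\psi_\varepsilon|$. Now apply Fubini's theorem and sum over the axes.

Part (ii). Take a $C^1$ cell decomposition of $V\times(0,1)$ for $\psi$, with $\varepsilon$ as the last coordinate. Over each open cell of the base, the lowest cell is an open band $0<\varepsilon<a(v)$. So for $v$ in such a base cell, $\nabla\psi_\varepsilon(v)$ exists for small $\varepsilon$. By monotonicity each of its components has a limit in $[-\infty,\infty]$. Part (i) and Fatou's lemma show that the limits are finite almost everywhere. The remaining $v$ form a definable null set, whose closure is null. □

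The next three lemmas handle smooth data. Call $R:\mathbb R^d\to\mathbb R$ *piecewise rational of size $D$* if there are at most $D$ polynomials of degree at most $D$ such that, on each sign class, $R$ is a quotient of polynomials of degree at most $D$ with nonvanishing denominator.

A sum of $N$ such functions has size $ND$. Substituting polynomials of degree at most $k$ for the variables gives size $kD$. A composition $R(R_1,\dots,R_d)$ of functions of size $D$ has size $D^c$, where $c$ depends only on the numbers of variables. To see this, work on each joint sign class for $R_1,\dots,R_d$, substitute into the polynomials describing $R$, and adjoin the resulting numerators and denominators to the family. In the same way, the graph of $R$ has complexity at most $D^c$.

**Lemma 2** *Let $F$ be constructible and locally Lipschitz on $\mathbb R^d$, and let $Q$ be a compact cube. There is $C$ such that, for all small $\delta>0$, some piecewise rational $R$ of size $(\log(1/\delta))^C$ satisfies $|F-R|\le\delta$ on $Q$.*

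*Proof* By (F4), $F$ is computed by a finite list of operations, possibly including logarithms. Every operation other than a sum or product has subanalytic arguments.

*Step 1.* Let $\mathcal T$ consist of the subanalytic intermediate results $T$ and the functions $1-T^2$. Take a compact cube $Q'$ with $Q$ in its interior. By (F1) there is a compact subanalytic null set $\Sigma\subset Q'$, containing the boundary of $Q'$, off which each $T\in\mathcal T$ is continuous with locally constant sign.

Put $Q_s=\{z\in Q':d(z,\Sigma)\ge s\}$. The set $Q_s\cap\{T\ne0\}$ is compact, so $|T|+|T|^{-1}$ has a finite maximum on it when it is nonempty. This maximum is subanalytic in $s$. By (F2) there is $a$ such that, for small $s$,
$$T(z)=0\quad\text{or}\quad s^a\le|T(z)|\le s^{-a}\qquad(z\in Q_s,\ T\in\mathcal T).\tag{9}$$

*Step 2.* We claim that, for every $b>0$, each intermediate result is approximated on $Q_s$, within $s^b$, by a piecewise rational function of size $(\log(1/s))^{O(1)}$. We use induction along the list. Sums and products cause no difficulty, since by (9) all intermediate results are bounded on $Q_s$ by a power of $1/s$.

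Consider $\chi(T)$, where $\chi$ is a power or the logarithm. Let $\tilde T$ approximate $T$ within $s^{b'}$, with $b'$ large. If $\tilde T<s^a/2$, then $T\le0$ by (9), and we return zero. Otherwise $T$ and $\tilde T$ both lie in $[s^a/2,2s^{-a}]$, where the Lipschitz constant of $\chi$ is at most a fixed power of $1/s$. Cover this range by $O(\log(1/s))$ intervals $[t,3t/2]$. On each, a Taylor polynomial of degree $O(\log(1/s))$ approximates $\chi$ within $s^b/2$. We return its value at $\tilde T$.

Consider a restricted analytic function of $(T_1,\dots,T_p)$. By (9), applied to $1-T_i^2$, the argument lies in $[-1,1]^p$ exactly when $1-\tilde T_i^2>-s^a/2$ for all $i$. If it does not, we return zero. If it does, we use Taylor polynomials of degree $O(\log(1/s))$ for the analytic extension, on a fixed finite grid covering a neighborhood of the cube. This proves the claim.

*Step 3.* Choose a unit vector $e$ and an integer $J$ such that every line parallel to $e$ meets $\Sigma$ in at most $J$ points. For $z\in Q$ and small $t>0$, the points $z+jte$, $j=1,\dots,2J+1$, lie in $Q'$. The median of their distances to $\Sigma$ is positive and continuous in $z$. By (F2), its minimum over $Q$ is at least $s:=t^{a'}$ for some $a'\ge1$ and all small $t$. Hence at least $J+1$ of the points lie in $Q_s$.

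Let $\tilde F$ approximate $F$ within $s$ on $Q_s$, as in Step 2. Since $F$ is Lipschitz on $Q'$, at least $J+1$ of the numbers $\tilde F(z+jte)$ are within $Ct$ of $F(z)$. So is their median $R(z)$. The median of $2J+1$ numbers is piecewise linear, so $R$ has the required size when $t=\delta/C$. □

**Lemma 3** *Suppose that (2) holds, and put $\varepsilon_0=(1-\beta_0)/2$.*

(i) *For $x\in X$ and $\varepsilon,\varepsilon'\in[0,\varepsilon_0]$,*
$$|g_{1-\varepsilon}(x)-g_{1-\varepsilon'}(x)|\le\tau K^{-1/\tau}\,|\varepsilon^{1/\tau}-\varepsilon'^{1/\tau}|.\tag{10}$$

(ii) *Suppose also that Assumption B$_k$ holds. For every small $\omega>0$ there is a function $\tilde g$ on $[0,\varepsilon_0]\times X$ with $|\tilde g(\varepsilon,x)-g_{1-\varepsilon}(x)|\le C\omega^2$, whose graph has complexity at most $\omega^{-c_n'm(1+\tau)/k}$. Here $c'_n$ depends only on $n$.*

*Proof* Part (i). Let $q$ be the quantile function of $\bar g(x)-g(x,\xi)$. Condition (2) gives $0\le q(s)\le(s/K)^{1/\tau}$ for $s\le\varepsilon_0$. We have
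$$\bar g(x)-g_{1-\varepsilon}(x)=\varepsilon^{-1}\int_0^\varepsilon q(s)\,ds.$$
This function of $\varepsilon$ tends to zero at zero and is locally absolutely continuous. Its derivative lies almost everywhere in $[0,q(\varepsilon)/\varepsilon]$. Integration gives (10).

Part (ii). Enclose $X$ and $Y$ in cubes. Divide these into $N^n$ cubes $X_a$ and $N^m$ cubes $Y_b=y_b+[0,r]^m$, all of side $O(1/N)$. Replace each $g^i$ on $X_a\times Y_b$, and $w$ on $Y_b$, by its Taylor polynomial of degree $k-1$. The errors are $O(N^{-k})$, and the coefficients are bounded uniformly in $N$, $a$ and $b$.

Let $P_u(y)$ be the polynomial of degree less than $k$ with coefficient vector $u$, and define
$$F(u^0,\dots,u^l,y_0,r,\eta)=\int_{y_0+[0,|r|]^m}\Big(\max_{1\le i\le l}P_{u^i}(y)-\eta\Big)_+P_{u^0}(y)\rho_0(y)\,dy.$$
This function does not depend on $N$. It is constructible by (F3), and locally Lipschitz because $\rho_0$ is bounded. For $x\in X\cap X_a$ and $|\eta|\le M$,
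$$H(x,\eta)=\sum_bF(u_{ab}(x),y_b,r,\eta)+O(N^{-k}),$$
where each $u_{ab}$ is a polynomial map of degree less than $k$. All arguments of $F$ lie in a fixed cube.

Replace $F$ by the approximation of Lemma 2 with $\delta=N^{-k-m}$. Then sum over $b$, and join the results over $a$ using the $O(N)$ grid hyperplanes. We obtain a piecewise rational function $R(x,\eta)$ with $|R-H|\le CN^{-k}$ on $X\times[-M,M]$. For large $N$ its size is at most
$$CN^{n+m}(\log N)^C\le N^{n+m+1}.$$

Take $N=\lceil\omega^{-(2+2\tau)/k}\rceil$ and set
$$\tilde g(\varepsilon,x)=\inf_{|\eta|\le M}\Big\{\eta+\frac{R(x,\eta)}{\max(\varepsilon,\omega^{2\tau})}\Big\}.$$
The error is $O(\omega^2)$, by (1) when $\varepsilon\ge\omega^{2\tau}$ and by (1) and (10) otherwise. The function $R$ has only $n+1$ variables, so (F5) bounds the complexity of the graph of $\tilde g$ by $N^{(n+m+1)c}$, with $c$ depending only on $n$. This gives the stated bound. □

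**Lemma 4** *There is $c''_n$, depending only on $n$, with the following property. Let $\theta\in(0,1)$, and let $\phi_\varepsilon$, $0\le\varepsilon\le\varepsilon_1$, be finite convex functions on an open cube $V\subset\mathbb R^n$. Suppose that:*

(a) *$|\phi_\varepsilon-\phi_{\varepsilon'}|\le C|\varepsilon^{1/\tau}-\varepsilon'^{1/\tau}|$ on $V$;*

(b) *for every small $\omega>0$, the function $(\varepsilon,v)\mapsto\phi_\varepsilon(v)$ is uniformly within $C\omega^2$ of a function $\tilde\phi$ whose graph has complexity at most $\omega^{-\theta/c''_n}$.*

*Then for almost every $v\in V$, $\phi_0$ is differentiable at $v$ and*
$$\mathbb D(\partial\phi_\varepsilon(v),\{\nabla\phi_0(v)\})=O(\varepsilon^{(1-\theta)/\tau}).$$

*Proof* Fix a compact cube $Q\subset V$ and a signed coordinate vector $e$. Let $\omega=2^{-j}$ be small, and let $I=[\omega^\tau,(2\omega)^\tau]$. Put $\psi_\varepsilon=\phi_\varepsilon-\phi_0$ and $\tilde\psi_\varepsilon=\tilde\phi_\varepsilon-\tilde\phi_0$. Define
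$$S=\{(\varepsilon,v)\in I\times Q:\ \tilde\psi_\varepsilon(v+\omega e)-\tilde\psi_\varepsilon(v)>\omega^{2-\theta}\}.$$
Let $A_j$ be the projection of $S$ onto $Q$, and for $v\in A_j$ let $\sigma(v)=\sup\{\varepsilon:(\varepsilon,v)\in S\}$. By (b) and the continuity of $\psi$ in $\varepsilon$,
$$\psi_{\sigma(v)}(v+\omega e)-\psi_{\sigma(v)}(v)\ge\tfrac12\omega^{2-\theta}\qquad(v\in A_j).\tag{11}$$

*Step 1.* Restrict $\sigma$ to a line parallel to $e$. Consider the points of its domain near which it fails to be defined, continuous, and either constant or strictly monotone. They form a finite set, which is described by a fixed first-order formula in terms of $\tilde\phi$. So is the domain itself. By (F5), if $c''_n$ is large enough, the intersection of $A_j$ with the line is a union of at most $\omega^{-\theta/2}$ points and intervals on which $\sigma$ is monotone.

*Step 2.* Suppose that $v_i=v_0+i\omega e$, $i=0,\dots,r$, lie in one of these intervals, and write $\sigma_i=\sigma(v_i)$. By (11) and (a),
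$$\psi_{\sigma_{i+1}}(v_{i+1})-\psi_{\sigma_i}(v_i)\ge\tfrac12\omega^{2-\theta}-C\,|\sigma_{i+1}^{1/\tau}-\sigma_i^{1/\tau}|.$$
Sum over $i$. The left side telescopes, and its sum is $O(\omega)$ by (a). Since $\sigma$ is monotone with values in $I$, the last terms also sum to $O(\omega)$. Therefore $r\omega\le C\omega^\theta$, and the interval has length $O(\omega^\theta)$. By Step 1 and Fubini's theorem, $A_j$ has measure $O(2^{-j\theta/2})$.

*Step 3.* These measures are summable. By the Borel–Cantelli lemma and (b), almost every $v\in Q$ satisfies
$$\psi_\varepsilon(v+\omega e)-\psi_\varepsilon(v)\le2\omega^{2-\theta}$$
for all large $j$, all $\varepsilon\in I$ and all $2n$ choices of $e$. We may also assume that (F6) applies to $\phi_0$ at $v$. For $s\in\partial\phi_\varepsilon(v)$, convexity gives
$$\omega\,s^\top e\le\phi_\varepsilon(v+\omega e)-\phi_\varepsilon(v)\le\omega\,\nabla\phi_0(v)^\top e+C_v\omega^2+2\omega^{2-\theta}.$$
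Hence $\|s-\nabla\phi_0(v)\|=O(\omega^{1-\theta})$. The intervals $I$ cover all small $\varepsilon>0$, and $\omega\le\varepsilon^{1/\tau}$ on $I$. Exhausting $V$ by countably many cubes $Q$ completes the proof. □

**Proof of Theorem 1** Part (i). Fix $t>0$. Cover $Y$ by finitely many open balls centered in $Y$, so small that $g(x,\cdot)$ varies by less than $t$ on each, for every $x\in X$. Each ball has positive probability, and $\rho$ is continuous off a closed null set. So each contains a smaller ball, lying in $Y$, on which $\rho$ has a positive lower bound.

It follows that some $r\in(0,1]$ has the following property: for every $x\in X$ there is a ball of radius $r$ in $Y$ on which $\rho\ge r$ and $g(x,\cdot)>\bar g(x)-t$. Let $r(t)$ be half the supremum of such $r$. It has the same property and is subanalytic in $t$. By (F2), $r(t)\ge t^a$ for small $t$. Thus
$$\Pr(g(x,\xi)>\bar g(x)-t)\ge Kt^{a(m+1)}$$
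for some $K>0$, all $x\in X$ and all small $t$. After decreasing $K$ this holds for all $t\le2M$, which gives (2).

Part (ii). By (F3), $H$ is constructible. By (1), $g_\beta(x)$ is definable in $(\beta,x)$, and hence so is $\Delta(\beta)$. Apply Lemma 1 on $V=\operatorname{int}X$ to
$$\psi_\varepsilon=(\bar g-g_{1-\varepsilon})/\Delta(1-\varepsilon),$$
taking $\psi_\varepsilon=0$ if the denominator vanishes. We have $0\le\psi_\varepsilon\le1$, and $\bar g$ is $C^1$ off a closed null set. Both assertions follow.

Part (iii). Since $k\ge2$, there is $L$ such that $g(\cdot,y)+L\|\cdot\|^2$ is convex on a ball containing $X$, for every $y\in Y$. CVaR is convex, monotone and translation equivariant. Hence $\phi_\varepsilon=g_{1-\varepsilon}+L\|\cdot\|^2$ is convex on each open cube in $X$. Condition (a) of Lemma 4 is (10). Condition (b) holds with $\tilde\phi=\tilde g+L\|\cdot\|^2$, by Lemma 3(ii) and (F5), provided $c_n$ is large enough. Lemma 4 gives the result. □

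**Proof of Theorem 2** Define the finite convex functions
$$\phi_\varepsilon(v)=\max_{x\in X}\{v^\top x-g_{1-\varepsilon}(x)\}.$$
Every maximizer belongs to $\partial\phi_\varepsilon(v)$. So wherever $\phi_\varepsilon$ is differentiable, the solution is unique and equals $\nabla\phi_\varepsilon(v)$. Also $0\le\phi_\varepsilon-\phi_0\le\Delta(1-\varepsilon)$.

Part (i). The family $\psi_\varepsilon=(\phi_\varepsilon-\phi_0)/\Delta(1-\varepsilon)$, taken as zero if the denominator vanishes, is definable and bounded by 1. The function $\phi_0$ is $C^1$ off a closed null set. Lemma 1(i) gives (7), and Lemma 1(ii) gives (6) with $z(v)=\lim_{\varepsilon\to0}\nabla\psi_\varepsilon(v)$.

Part (ii). Apply Lemma 4 on an arbitrary open cube. Condition (a) follows from (10). For (b), take
$$\tilde\phi_\varepsilon(v)=\sup_{x\in X}\{v^\top x-\tilde g(\varepsilon,x)\}$$
and use Lemma 3(ii) and (F5), enlarging $c_n$ if necessary. □

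**Proof of Theorem 3** For $U>\min_X\bar g$, let
$$\phi_\varepsilon(v,U)=\max\{v^\top x-h(x):\ x\in X,\ g_{1-\varepsilon}(x)\le U\}.$$
This function is finite and convex in $v$, and its maximizers are subgradients with respect to $v$. Since $\bar g-\Delta(\beta)\le g_\beta\le\bar g$,
$$\phi_0(v,U)\le\phi_\varepsilon(v,U)\le\phi_0(v,U+\Delta(1-\varepsilon)).\tag{12}$$

Part (i). The family is definable. Let $V$ be a definable open subset of $\mathbb R^n\times(\min_X\bar g,\infty)$, with null complement in that set, on which $\phi_0$ is $C^1$. By Theorem 1(i) and (3), $\Delta(\beta)\to0$. So (12) gives $\phi_\varepsilon-\phi_0=O(\Delta(1-\varepsilon))$ uniformly on compact cubes in $V$, which is the bound on the optimal values. Apply Lemma 1(ii) to $(\phi_\varepsilon-\phi_0)/\Delta(1-\varepsilon)$, with the same convention as before. The $v$-components of the gradient give the bound on the solutions.

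Part (ii). Choose $\bar x\in X$ and $\bar\delta>0$ with $\bar g(\bar x)\le U-2\bar\delta$. Suppose that $U'\ge U-\bar\delta$, $a\ge0$ and $g_{1-\varepsilon}(x)\le U'+a$. By convexity, the point
$$x'=\frac{\bar\delta x+a\bar x}{\bar\delta+a}$$
satisfies $g_{1-\varepsilon}(x')\le U'$. Also $\|x'-x\|\le a\operatorname{diam}(X)/\bar\delta$. Hence $\phi_\varepsilon(v,\cdot)$ is Lipschitz on $[U-\bar\delta,\infty)$, uniformly in $\varepsilon$ and in bounded $v$. It follows that any function $f$ on $X$ with $|f-g_{1-\varepsilon}|\le a\le\bar\delta$ satisfies
$$\big|\sup\{v^\top x-h(x):x\in X,\ f(x)\le U\}-\phi_\varepsilon(v,U)\big|\le Ca,\tag{13}$$
because the supremum lies between $\phi_\varepsilon(v,U-a)$ and $\phi_\varepsilon(v,U+a)$.

Under Assumption A, (13) with $f=\bar g$ gives $\phi_\varepsilon(\cdot,U)-\phi_0(\cdot,U)=O(\Delta(1-\varepsilon))$ uniformly on bounded sets. We conclude by Lemma 1(ii), as in the proof of Theorem 2.

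In the smooth case, (10) and (13) give condition (a) of Lemma 4 for small $\varepsilon_1$. Let $\tilde h$ be the piecewise Taylor approximation of $h$ of degree $k-1$ on the cubes $X_a$ of Lemma 3. It has size $O(N)$ and error $O(\omega^2)$. Set
$$\tilde\phi_\varepsilon(v)=\sup\{v^\top x-\tilde h(x):x\in X,\ \tilde g(\varepsilon,x)\le U\}.$$
By (13), Lemma 3(ii) and (F5), this function satisfies (b), after a last enlargement of $c_n$. Lemma 4 completes the proof. □

## References

1. Anderson, E., Xu, H., Zhang, D.: Varying confidence levels for CVaR risk measures and minimax limits. Math. Program. **180**, 327–370 (2020)
2. Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. J. Bank. Financ. **26**, 1443–1471 (2002)
3. Kanamori, T., Takeda, A.: Worst-case violation of sampled convex programs for optimization with uncertainty. J. Optim. Theory Appl. **152**, 171–197 (2012)
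4. Mohajerin Esfahani, P., Sutter, T., Lygeros, J.: Performance bounds for the scenario approach and an extension to a class of non-convex programs. IEEE Trans. Autom. Control **60**, 46–58 (2015)
5. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
6. Nguyen, H.D., Westerhout, J., Guo, X.: On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153 (2026)
7. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
8. Davis, D., Drusvyatskiy, D.: Graphical convergence of subgradients in nonconvex optimization and learning. Math. Oper. Res. **47**, 209–231 (2022)
9. Schechtman, S.: The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272 (2024, revised 2026)
10. Comte, G., Lion, J.-M., Rolin, J.-P.: Nature log-analytique du volume des sous-analytiques. Ill. J. Math. **44**, 884–888 (2000)
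11. Cluckers, R., Miller, D.J.: Stability under integration of sums of products of real globally subanalytic functions and their logarithms. Duke Math. J. **156**, 311–348 (2011)
12. Bolte, J., Le, T., Pauwels, E.: Subgradient sampling for nonsmooth nonconvex minimization. SIAM J. Optim. **33**, 2542–2569 (2023)
13. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834. Springer, Berlin (2004)
14. Yomdin, Y.: Analytic reparametrization of semi-algebraic sets. J. Complex. **24**, 54–76 (2008)
15. van den Dries, L., Macintyre, A., Marker, D.: The elementary theory of restricted analytic fields with exponentiation. Ann. Math. **140**, 183–205 (1994)
16. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
17. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
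18. Denef, J., van den Dries, L.: $p$-adic and real subanalytic sets. Ann. Math. **128**, 79–138 (1988)
19. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
20. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
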